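\documentclass[conference,letter,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Limits of Typicality Matching for Dense Correlated Graphs with Bounded Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much independence is needed to match two correlated random graphs on $n$ vertices. The edges take values in a fixed finite alphabet, with marginal probabilities bounded away from zero. Shirani, Garg and Erkip showed that typicality matching succeeds if the pairs of corresponding edges are independent and have mutual information $I=\omega(\log n/n)$. Here each graph remains an Erd\H{o}s--R\'enyi graph, but the pairs are only $k$-wise independent. For $k\geq n^{\alpha}$, with any fixed $\alpha>0$, the mutual information needed in the worst case is shown to be of order $\log n/n+\log^2 n/k$. Typicality matching succeeds above a constant multiple of this quantity. Below a small enough multiple, there is a coupling under which no algorithm correctly labels more than a prescribed small fraction of the vertices on average. In particular, the condition $I=\omega(\log n/n)$ remains sufficient if and only if $k=\Omega(n\log n)$. The converse hides false labelings in exactly $k$-wise independent noise, using a tail bound for permutation-invariant polynomials.
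\end{abstract}

\section{Introduction}

Two networks formed by the same population tend to have correlated edges. This correlation can be used to align biological data or to identify the users of an anonymized social network. Guarantees for such tasks rest on two kinds of assumptions. One concerns the strength of the correlation between corresponding edges, and the other concerns the independence of different edges. We study the trade-off between the two.

In graph matching, an agent sees a labeled graph and an unlabeled graph on $n$ vertices and tries to restore the missing labels. Shirani, Garg and Erkip \cite{SGE} proposed \emph{typicality matching}, which outputs a labeling that makes the two adjacency matrices jointly typical. For edge distributions bounded away from zero, they showed that almost all vertices are matched if the mutual information $I$ of two corresponding edges is $\omega(\log n/n)$. Converses and refinements appear in \cite{SGE2}. Sharp thresholds are now known for Gaussian weights and for dense binary graphs \cite{Gan,WXY}, and partial recovery in sparser graphs is treated in \cite{DD,Du}.

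The proofs of these results take the $\binom n2$ pairs of corresponding edges to be mutually independent. The definition of the model in \cite[Definition 5]{SGE} asks for much less. Each graph must be an Erd\H{o}s--R\'enyi graph, and beyond that only the joint law of \emph{one} edge from each graph is prescribed. The algorithm, too, looks only at the joint type, which concentrates under pairwise independence. This suggests asking how far the guarantee of \cite{SGE} extends toward the model as it is defined there.

We answer the question for $k$-wise independent edge pairs over a fixed alphabet, with marginals bounded away from zero. When $k\geq n^{\alpha}$ for a fixed $\alpha>0$, the worst-case threshold is
\begin{equation}
I=\Theta\left(\frac{\log n}{n}+\frac{\log^2 n}{k}\right).
\label{eq:main}
\end{equation}
Typicality matching attains \eqref{eq:main} without knowing the coupling. The converse holds for every admissible edge distribution and applies to computationally unbounded agents who know the coupling. Thus the guarantee of \cite{SGE} extends to $k$ of order $n\log n$ and no further. For $k=n^{o(1)}$ our two bounds differ by a factor of order $\log^2 n$. They still show that, for each fixed $k$, matching can be impossible at a fixed positive value of $I$.

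Bounded independence in a single random graph was studied by Alon and Nussboim \cite{AN}. The earlier result closest to our converse is that of O'Donnell and Zhao \cite{OZ}. They show that a distribution on the cube is within total variation distance $e^k\sqrt{W}$ of a $k$-wise uniform one, where $W$ is its Fourier weight on levels $1$ to $k$. For two randomly relabeled graphs with edge correlation $\rho$, this is informative only for $k=O(\log(1/\rho))$. For polynomially small $\rho$ we reach $k$ of order $\rho^{-2}\log^2 n$, and we keep both graphs exactly Erd\H{o}s--R\'enyi. The Fourier weights of the relabeled pair were computed in work on low-degree tests \cite{MWXY,DDL}, and \cite{HKK} derives rigorous consequences of low-degree bounds for particular families of statistics. Those works restrict the algorithm. Our converse restricts the independence of the source and applies to all algorithms.

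Section II defines the model. Section III shows how to hide a permutation in $k$-wise uniform noise. Section IV gives the achievability and converse theorems, and Section V concludes. The proofs of the theorems are collected in the Appendix.

\section{Problem Formulation}

Logarithms are natural. Let $\mathcal E$ be the set of the $N=\binom n2$ unordered pairs in $[n]$. A permutation $\sigma\in S_n$ acts on $\mathcal E$ by $\sigma(\{a,b\})=\{\sigma(a),\sigma(b)\}$. Fix an alphabet $\mathcal X$ of size $l\geq 2$ and a number $\beta\in(0,1/l]$.

\begin{Definition}
A distribution $P$ on $\mathcal X\times\mathcal X$ is \emph{regular} if its marginals $P_X$ and $P_Y$ give mass at least $\beta$ to every symbol. Its mutual information is denoted by $I$.
\end{Definition}

Following \cite{SGE}, we abbreviate a correlated pair of marked Erd\H{o}s--R\'enyi graphs as CMER.

\begin{Definition}
\label{def:cmer}
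Let $1\leq k\leq N$. A law $Q$ of $(X,Y)=(X_e,Y_e)_{e\in\mathcal E}$ is a \emph{$k$-wise CMER} with edge distribution $P$ if:
\begin{enumerate}
\item[i)] the $X_e$ are i.i.d.\ with law $P_X$, and the $Y_e$ are i.i.d.\ with law $P_Y$;
\item[ii)] any $k$ of the pairs $(X_e,Y_e)$ are i.i.d.\ with law $P$.
\end{enumerate}
It is \emph{$k$-memoryless} if, in addition:
\begin{enumerate}
\item[iii)] given the entire graph $X$, any $k$ of the $Y_e$ are independent with laws $P_{Y|X}(\cdot|X_e)$.
\end{enumerate}
\end{Definition}

The usual model is the case $k=N$. Every $2$-wise CMER meets the conditions of \cite[Definition 5]{SGE}.

The agent observes $X$ and $Y'$, where $Y'_{\pi(e)}=Y_e$ and $\pi\in S_n$ is uniform and independent of $(X,Y)$. Let $\ov(\sigma,\sigma')$ be the number of vertices on which two permutations agree.

\begin{Definition}
The \emph{accuracy} $\acc(Q)$ is the maximum of $\frac1n\E\,\ov(\hat\pi,\pi)$ over all estimators $\hat\pi=\hat\pi(X,Y')\in S_n$. The estimator may depend on $Q$.
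\end{Definition}

Successful matching in the sense of \cite{SGE} is possible exactly when the accuracy tends to one.

For a regular $P$, put
\[
\phi(\xi,\zeta)=\frac{P(\xi,\zeta)}{P_X(\xi)P_Y(\zeta)}-1,\qquad
\tau=\max|\phi|,\qquad \chi=\E_P\,\phi=\E_{P_XP_Y}\,\phi^2 .
\]
Averaging $\phi$ over either argument with respect to its marginal gives zero. Jensen's inequality and Pinsker's inequality yield
\begin{equation}
I\leq\chi\leq\tau^2\leq 2\beta^{-4}I,\qquad\text{and also}\qquad \tau\leq 1/\beta .
\label{eq:compare}
\end{equation}

\section{Hiding a Permutation in $k$-wise Uniform Noise}

This section gives the tool on which the converse is built. We work with graphs that carry $d$ signs on each edge, where $d$ is fixed. Let $\mathcal U=\mathcal E\times[d]$, $M=dN$ and $\Omega=\{-1,1\}^{\mathcal U}$. For $z\in\mathbb R^{\mathcal U}$, write $(z^\sigma)_{e,s}=z_{\sigma(e),s}$, and write $z^S=\prod_{i\in S}z_i$ for $S\subseteq\mathcal U$. Densities, expectations and $L^q$ norms $\|\cdot\|_q$ on $\Omega$ and $S_n$ refer to the uniform measures. A distribution on $\Omega$ is \emph{$k$-wise uniform} if its restriction to any set of at most $k$ coordinates is uniform.

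\begin{Definition}
For $\rho\in[0,1]$, the \emph{relabeled pair} is the density on $\Omega\times\Omega$ given by
\[
\mu(x,y)=\E_\sigma\prod_{i\in\mathcal U}\big(1+\rho\,(x^\sigma)_i\,y_i\big).
\]
\end{Definition}

Under $\mu$, both graphs are uniform and $y$ is a noisy copy of a random relabeling of $x$.

\begin{Theorem}
\label{th:hide}
Fix $d\geq1$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all large $n$. Suppose that the integer $k\geq 1$ satisfies either
\[
\text{(a)}\quad \rho^2k\leq c,\qquad\text{or}\qquad
\text{(b)}\quad k\geq n^\alpha\ \text{ and }\ \rho^2k\leq c\log^2 n .
\]
Then there is a density $\nu$ on $\Omega\times\Omega$ such that both marginals of $\nu$ are uniform, $\nu(x,\cdot)$ is $k$-wise uniform for every $x$, and $d_{\rm TV}(\mu,\nu)\leq\delta$.
\end{Theorem}

Appendix A contains the proof. Part (a) follows from duality and hypercontractivity. The factor $\log^2 n$ in part (b) comes from counting unlabeled graphs, but this count helps only on high Fourier levels. On the low levels we first suppress those $y$ that have an unusually large signed degree or total sum. On the remaining graphs, permutation-invariant polynomials have much lighter tails than hypercontractivity guarantees (Lemma \ref{lem:tail}).

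\section{Typicality Matching under Bounded Independence}

Let $\widehat\Sigma_\epsilon$ be the set of $\sigma\in S_n$ for which the joint type of $(X_e,Y'_{\sigma(e)})_{e\in\mathcal E}$ is within $\epsilon$ of $P$ in every entry. Typicality matching \cite{SGE} returns an element of $\widehat\Sigma_\epsilon$. We also use the score
\[
W(\sigma)=\sum_{e\in\mathcal E}\phi(X_e,Y'_{\sigma(e)}).
\]

\begin{Theorem}
\label{th:ach}
There is $C_0=C_0(l,\beta)$ such that the following holds for all large $n$. Let $P$ be regular, let
\begin{equation}
I\geq C_0\left(\frac{\log n}{n}+\frac{\log^2 n}{k}\right),
\label{eq:ach}
\end{equation}
and let $Q$ satisfy condition ii) of Definition \ref{def:cmer}. With probability at least $1-2n^{-2}$, the labeling $\pi$ is the unique maximizer of $W$. For every $\epsilon>0$, with probability at least $1-2n^{-2}-1/(N\epsilon^2)$, the set $\widehat\Sigma_\epsilon$ contains $\pi$ and each of its elements mislabels at most $C_0\epsilon n/\sqrt I$ vertices.
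\end{Theorem}

For $\epsilon=\log n/n$, typicality matching therefore makes $O(\sqrt{n\log n})$ errors with high probability. The proof, given in Appendix B, applies the union bound only to labelings of $O(\log n/I)$ vertices at a time and then averages over these vertex sets. The next theorem is our main result.

\begin{Theorem}
\label{th:conv}
Fix $\alpha\in(0,1]$ and $\eta\in(0,1)$. There is $c_0=c_0(l,\beta,\alpha,\eta)>0$ such that the following holds for all large $n$. Let $P$ be regular and $1\leq k\leq N$. Suppose that either
\[
\text{(a)}\quad I\leq c_0\left(\frac{\log n}{n}+\frac1k\right),\qquad\text{or}\qquad
\text{(b)}\quad k\geq n^\alpha\ \text{ and }\ I\leq c_0\left(\frac{\log n}{n}+\frac{\log^2 n}{k}\right).
\]
Then there is a $k$-memoryless CMER $Q$ with edge distribution $P$ and $\acc(Q)\leq\eta$.
\end{Theorem}

The construction, in Appendix C, mixes one layer that carries the true labeling with several layers supplied by Theorem \ref{th:hide}. Each extra layer looks like independent noise on any $k$ edges, yet globally it supports a false labeling as strongly as the first layer supports the true one. Equally plausible labelings were also used to prove a converse in \cite{GML}, where they arise from small tree components of the intersection of two sparse graphs.

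\begin{Corollary}
\label{cor}
Let $1\leq k_n\leq N$. The condition $I=\omega(\log n/n)$ guarantees successful matching for all sequences of $k_n$-wise CMERs with regular edge distributions if and only if $k_n=\Omega(n\log n)$.
\end{Corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{th:ach}. Suppose that $k_n=o(n\log n)$ along a subsequence, and let $k'=\max(k_n,n)$. On this subsequence take
\[
I=\left(\frac{\log n}{n}\cdot\frac{\log^2 n}{k'}\right)^{1/2}.
\]
This value is attained by a mixture of the uniform distributions on $\mathcal X\times\mathcal X$ and on its diagonal. It is both $\omega(\log n/n)$ and $o(\log^2 n/k')$. Theorem \ref{th:conv} gives $k'$-wise CMERs whose accuracy tends to zero, and these are also $k_n$-wise CMERs.
\end{proof}

\begin{Remark}
With $k=2$, Theorem \ref{th:conv}(a) gives a fixed $P$ with positive entries and $I>0$ for which matching is impossible under the literal conditions of \cite[Definition 5]{SGE}. Hence \cite[Theorem 2]{SGE} has to be read with an additional independence assumption. Its proof uses full independence, and Corollary \ref{cor} identifies the order of independence that is required.
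\end{Remark}

\section{Conclusion}

For regular edge distributions and $k\geq n^\alpha$, matching under $k$-wise independence requires mutual information of order $\log n/n+\log^2 n/k$ in the worst case, and typicality matching attains this order. We have not determined the leading constant, or the exact power of the logarithm when $k=n^{o(1)}$. The couplings in the converse are obtained by duality, and we do not know whether they can be sampled efficiently.

\appendix

The letter $C$ denotes constants that may change from line to line. They depend only on the fixed parameters $d,\alpha,l,\beta$, and not on the small constants $c,c_0$. Throughout, $n$ is large. For vectors, $|z|$ is the Euclidean norm and $|z|_q$ is the $\ell^q$ norm.

\subsection{Proof of Theorem \ref{th:hide}}

We use the following standard facts.
\begin{itemize}
\item A polynomial $f$ of degree at most $j$ on the cube satisfies $\|f\|_q\leq(q-1)^{j/2}\|f\|_2$ for $q\geq2$, and $\|f\|_2\leq e^j\|f\|_1$ \cite[Theorems 9.21 and 9.22]{OD}.
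\item Let $Z$ be a standard Gaussian vector. If $\Pr(Z\in A)\geq1/2$, then $\Pr(\dist(Z,A)>t)\leq e^{-t^2/2}$. If $F$ is $1$-Lipschitz, then $\Pr(|F(Z)-\E F(Z)|>t)\leq2e^{-t^2/2}$ \cite{BLM}.
\item Martingale differences $m_a$ satisfy $\|\sum_a m_a\|_r^2\leq(r-1)\sum_a\|m_a\|_r^2$ for $r\geq2$ \cite{Rio}.
\end{itemize}
The first fact implies the usual level inequality. If $1\leq j\leq K$, $\deg f\leq j$, $\|F\|_1\leq1$ and $\|F\|_2\leq e^K$, then
\begin{equation}
|\E fF|\leq(15K/j)^{j/2}\|f\|_2 .
\label{eq:level}
\end{equation}
To see this, apply H\"older's inequality with $q=2K/j$, and note that $\|F\|_{q/(q-1)}\leq\|F\|_1^{1-2/q}\|F\|_2^{2/q}\leq e^j$.

\medskip
\noindent\textit{Step 1: A sufficient condition.}
The following is a version of the duality argument of \cite{OZ} that allows a cutoff and preserves both marginals.

\begin{Lemma}
\label{lem:repair}
Let $\mathcal G\subseteq\Omega$ have measure at least $1-\varepsilon$, and let $w:\Omega\to[0,1]$ have mean at least $1-\varepsilon$. Suppose that
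\begin{equation}
\big|\E_y\big[w(y)(\mu(x,y)-1)p(y)\big]\big|\leq\varepsilon\|p\|_1
\label{eq:dual}
\end{equation}
for all $x\in\mathcal G$ and all $p$ of degree at most $k$. Then a density $\nu$ as in Theorem \ref{th:hide} exists with $d_{\rm TV}(\mu,\nu)\leq5\varepsilon$.
\end{Lemma}
\begin{proof}
For $x\in\mathcal G$, the Hahn--Banach theorem represents the functional in \eqref{eq:dual} as $p\mapsto\E[h_xp]$ with $\|h_x\|_\infty\leq\varepsilon$. Put
\[
f(x,y)=\mathbf 1_{\mathcal G}(x)\big[w(y)(\mu(x,y)-1)-h_x(y)\big],\qquad
\bar f(y)=\E_xf(x,y),\qquad
\nu=1+\frac{f-\bar f}{1+3\varepsilon}.
\]
For every $x$, the function $\nu(x,\cdot)-1$ is orthogonal to all polynomials of degree at most $k$, including constants. Also $\E_x\nu(x,y)=1$ for every $y$. Since $\mu\geq0$ and $\E_x\mu(x,y)=1$, we have $\bar f\leq2\varepsilon$. Therefore
\[
(1+3\varepsilon)\,\nu(x,y)\geq\mathbf 1_{\mathcal G}(x)w(y)\mu(x,y)\geq0 .
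\]
So $\nu$ is a density with the required marginals and conditionals. Both marginals of $\mu$ are uniform, and hence $\E\min(\mu,\nu)\geq(1-2\varepsilon)/(1+3\varepsilon)\geq1-5\varepsilon$.
\end{proof}

\noindent\textit{Step 2: The Fourier levels, and part (a).}
Expand
\[
\mu(x,y)=1+\sum_{j\geq1}\rho^j\Lambda_j(y),\qquad
\Lambda_j(y)=\sum_{|S|=j}\E_\sigma\big[x^{\sigma(S)}\big]\,y^S ,
\]
where the dependence of $\Lambda_j$ on $x$ is suppressed. Each $\Lambda_j$ is multilinear and homogeneous of degree $j$. It is also \emph{invariant}, meaning that $\Lambda_j(y^\sigma)=\Lambda_j(y)$ for all $\sigma\in S_n$. Its mean square is a count of unlabeled graphs, as in \cite{MWXY,DDL}. The growth of this count is classical \cite{Lup}, and we include a proof of the bound that we need.

\begin{Lemma}
\label{lem:count}
For all $j\geq1$, $\E_x\|\Lambda_j\|_2^2\leq\big(Cj/\log^2(j+1)\big)^j$.
\end{Lemma}
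\begin{proof}
The left side equals $\sum_{|S|=j}\Pr(\sigma(S)=S)$, which is the number of $S_n$-orbits of $j$-subsets of $\mathcal U$.

Let $d=1$. We may assume that $j$ is large. An orbit is an unlabeled graph with $j$ edges and $v\leq2j$ non-isolated vertices. It has a spanning forest with at least $v/2$ edges, and there are at most $4^v$ unlabeled forests on $v$ vertices. The other $r\leq j-v/2$ edges can be chosen in at most $v^{2r}/r!\leq e^j(v^2/j)^r$ ways. Write $v=tj/\log j$. If $t\leq1$, then $(v^2/j)^r\leq(j/\log^2j)^j$. If $t>1$, then $v^2/j\geq\sqrt j$, so
\[
(v^2/j)^r\leq(v^2/j)^j\,j^{-v/4}=\big(t^2e^{-t/4}\,j/\log^2j\big)^j\leq(Cj/\log^2j)^j .
\]
Summing over $v$ and $r$ proves the claim for $d=1$. For general $d$, an orbit is specified by a graph with at most $j$ edges and a subset of $[d]$ for each edge. This changes only the constant.
\end{proof}

For part (a), take $w=1$ and $\varepsilon=\delta/5$. If $\deg p\leq k$ and $\|p\|_1=1$, then \eqref{eq:level} bounds the left side of \eqref{eq:dual} by
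\[
\sum_{j=1}^k\rho^j(15k/j)^{j/2}\|\Lambda_j\|_2 .
\]
This bound does not depend on $p$. Its mean over $x$ is at most $\sum_{j\geq1}(C\rho^2k)^{j/2}$, which is at most $\varepsilon^2$ for small $c$. Markov's inequality provides $\mathcal G$, and Lemma \ref{lem:repair} proves part (a).

\medskip
\noindent\textit{Step 3: Tails of invariant polynomials.}
From now on $k\geq n^\alpha$, so that $2M\leq dk^{2/\alpha}$. Set
\[
\kappa=\lceil2/\alpha\rceil,\qquad \gamma=\frac1{8\kappa},\qquad \theta=\frac{\alpha\gamma}{4},\qquad T=k^{1/2-\gamma}.
\]
For $z\in\mathbb R^{\mathcal U}$, let $Dz$ be the vector of normalized degrees and totals,
\[
(Dz)_{a,s}=\frac1{\sqrt n}\sum_{b\neq a}z_{ab,s}\quad(a\in[n]),\qquad
(Dz)_{0,s}=\frac1n\sum_{e\in\mathcal E}z_{e,s}.
\]
Each row of $D$ has norm at most one, and $|Dz|\leq2|z|$ by the Cauchy--Schwarz inequality. Define the norm $|z|_*=\max(|z|_\infty,|Dz|_\infty)$.

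\begin{Lemma}
\label{lem:overlap}
For $u,v\in\mathbb R^{\mathcal U}$, $r\geq2$ and a uniform $\sigma\in S_n$, we have $\|\langle u,v^\sigma\rangle\|_r\leq Cr\,|u|\,|v|_*$.
\end{Lemma}
\begin{proof}
Suppose that a function $F$ on $S_m$ satisfies $\|F(\sigma)-F(\sigma\circ(a\,b))\|_r\leq\lambda_a+\lambda_b$ for all $a\neq b$, where $\lambda_a\geq0$. We claim that
\begin{equation}
\|F-\E F\|_r\leq2\sqrt r\,|\lambda|.
\label{eq:mart}
\end{equation}
Order the indices so that $\lambda_1\geq\lambda_2\geq\cdots$, and reveal $\sigma(1),\sigma(2),\ldots$ in turn. The $a$th martingale difference is the average over $b\geq a$ of
\[
\E\big[F(\sigma)-F(\sigma\circ(a\,b))\,\big|\,\sigma(1),\ldots,\sigma(a)\big].
\]
Its $L^r$ norm is at most $2\lambda_a$, which gives \eqref{eq:mart}. Taking $\lambda_a=2|t_a||z|_\infty$, we obtain
\begin{equation}
\Big\|\sum_at_az_{\sigma(a)}\Big\|_r\leq4\sqrt r\,|t|\,|z|_\infty\qquad\text{whenever }\sum_at_a=0 .
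\label{eq:linear}
\end{equation}

It suffices to prove the lemma for $d=1$. The space $\mathbb R^{\mathcal E}$ is the orthogonal sum of three subspaces, and we may assume that $u$ lies in one of them.

If $u$ is constant, then $|\langle u,v^\sigma\rangle|=|u|N^{-1/2}n|(Dv)_0|\leq2|u||v|_*$.

If $u_{ab}=t_a+t_b$ with $\sum_at_a=0$, then $|u|^2=(n-2)|t|^2$ and $\langle u,v^\sigma\rangle=\sqrt n\sum_at_a(Dv)_{\sigma(a)}$. The bound follows from \eqref{eq:linear}.

Finally, suppose that each row $u_a=(u_{ab})_{b\neq a}$ sums to zero. Then $F(\sigma)=\langle u,v^\sigma\rangle$ has mean zero, and
\[
F(\sigma)-F(\sigma\circ(a\,b))=\sum_{i\neq a,b}(u_{ai}-u_{bi})\big(v_{\sigma(a)\sigma(i)}-v_{\sigma(b)\sigma(i)}\big).
\]
The coefficients $u_{ai}-u_{bi}$ sum to $-u_{ab}+u_{ab}=0$. Conditioning on $\sigma(a),\sigma(b)$ and using \eqref{eq:linear} shows that we may take $\lambda_a=8\sqrt r\,|u_a||v|_\infty$ in \eqref{eq:mart}. Since $\sum_a|u_a|^2=2|u|^2$, the lemma follows.
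\end{proof}

\begin{Lemma}
\label{lem:tail}
Let $f$ be multilinear, invariant and homogeneous of degree $j$, where $1\leq j\leq k^{1/5}$. For uniform $y\in\Omega$,
\[
\Pr\Big(|Dy|_\infty\leq T\ \text{ and }\ |f(y)|>(Cjk^{1-\theta})^{j/2}\|f\|_2\Big)\leq e^{-4k}.
\]
\end{Lemma}
\begin{proof}
Normalize $\|f\|_2=1$. For $R\subseteq\mathcal U$, let $\partial_Rf$ be the mixed derivative in the coordinates of $R$. A standard Gaussian $Z\in\mathbb R^{\mathcal U}$ satisfies $\E\sum_R(\partial_Rf(Z))^2=2^j$. Hence the set
\[
A=\Big\{z:\ |z|^2\leq2M,\quad |z|_*\leq T,\quad \sum_R(\partial_Rf(z))^2\leq2^{j+2}\Big\}
\]
has Gaussian measure at least $3/4-o(1)$, and so
\begin{equation}
\Pr\big(\dist(Z,A)>4\sqrt k\big)\leq e^{-8k}.
\label{eq:iso}
\end{equation}

Let $B$ consist of the points within distance $4\sqrt k$ of $A$ whose $|\cdot|_*$ norm is at most $2T$. We first bound $f$ on $B$. A point of $B$ has the form $z+v$ with $z\in A$, $|v|\leq4\sqrt k$ and $|v|_*\leq3T$. Write
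\[
f(z+v)=\sum_{i=0}^jf_i,\qquad f_i=\sum_{|R|=i}v^R\,\partial_Rf(z).
\]
If $i\leq(1-\theta)j$, the Cauchy--Schwarz inequality gives $f_i^2\leq(16k)^i2^{j+2}\leq(Ck^{1-\theta})^j$.

Now let $i>(1-\theta)j$. Write $f(z)=\langle H,z^{\otimes j}\rangle$ with $H$ a symmetric tensor. Then $|H|^2=1/j!\leq1$ and $f_i=\binom ji\langle H,v^{\otimes i}\otimes z^{\otimes(j-i)}\rangle$. Since $H$ is invariant, the second tensor may be replaced by its average over $S_n$. Thus
\begin{align*}
f_i^2&\leq4^j\Big|\E_\sigma\big[(v^\sigma)^{\otimes i}\otimes(z^\sigma)^{\otimes(j-i)}\big]\Big|^2
=4^j\,\E_\sigma\big[\langle v,v^\sigma\rangle^i\langle z,z^\sigma\rangle^{j-i}\big]\\
&\stackrel{(a)}{\leq}4^j(Cjk^{1-\gamma})^i(2M)^{j-i}
\stackrel{(b)}{\leq}(Cjk^{1-\gamma/2})^j .
\end{align*}
Here (a) is Lemma \ref{lem:overlap} with $r=2j$, and (b) uses $(2M)^{\theta j}\leq d^jk^{\gamma j/2}$. As $\theta\leq\gamma/2$, we conclude that $|f|\leq(Cjk^{1-\theta})^{j/2}$ on $B$.

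To return to the cube, let $Z_i=y_i|G_i|$, where $G$ is standard Gaussian and independent of $y$. Let $b_0=\E|G_1|\in(1/2,1)$. Then
\[
\E[f(Z)|y]=b_0^jf(y),\qquad \E[f(Z)^2|y]\leq M^j ,
\]
the latter by the Cauchy--Schwarz inequality over the monomials. By \eqref{eq:iso} and Markov's inequality, all $y$ outside a set of measure $e^{-4k}$ satisfy $\Pr(\dist(Z,A)>4\sqrt k\,|\,y)\leq e^{-4k}$. Fix such a $y$ with $|Dy|_\infty\leq T$. Every coordinate of $Z$ and of $DZ$ is a $1$-Lipschitz function of $G$ whose mean is at most $T$ in absolute value. Since $T^2\geq\sqrt k$,
\[
\E\big[|f(Z)|\mathbf 1_{Z\notin B}\,\big|\,y\big]\leq M^{j/2}\big(e^{-4k}+CMe^{-\sqrt k/2}\big)^{1/2}\leq1,
\]
where we used $j\log M\leq Ck^{1/5}\log k$. Hence $|f(y)|\leq2^j\big[(Cjk^{1-\theta})^{j/2}+1\big]$, which proves the lemma.
\end{proof}

\noindent\textit{Step 4: The cutoff.}
Define
\[
g(y)=k^{1/2-\kappa}\,|Dy|_{2\kappa}^{2\kappa},\qquad w=e^{-g},\qquad \widetilde w=\sum_{i=0}^{k-1}\frac{(-g)^i}{i!}.
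\]
Since $\kappa\geq2$, we have $k^{\kappa-1/2}\geq k^{3\kappa/4}\geq n^{3/2}$. Thus $\E g\leq Cnk^{1/2-\kappa}=o(1)$ and $\E w=1-o(1)$. By the choice of $\gamma$,
\begin{equation}
w(y)\leq e^{-k^{1/4}}\qquad\text{whenever }|Dy|_\infty>T.
\label{eq:cut}
\end{equation}

The map $z\mapsto|Dz|_{2\kappa}$ is a $2$-Lipschitz seminorm. Jensen's inequality, applied to $\E[Z|y]=b_0y$, and Gaussian concentration give
\[
\big\|\,|Dy|_{2\kappa}\big\|_{4\kappa k}\leq2\big\|\,|DZ|_{2\kappa}\big\|_{4\kappa k}\leq C\big(n^{1/(2\kappa)}+\sqrt k\big)\leq C\sqrt k .
\]
Hence $\|g\|_{2k}\leq C\sqrt k$. The polynomial $\widetilde w$ has degree at most $2\kappa k$, and $|w-\widetilde w|\leq g^k/k!$ because $g\geq0$. Therefore
\begin{equation}
\|w-\widetilde w\|_2\leq(C\sqrt k)^k/k!\leq k^{-k/3}.
\label{eq:approx}
\end{equation}

\noindent\textit{Step 5: Part (b).}
Let $\mathcal G$ be the set of $x$ for which
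\[
\|\Lambda_j\|_2^2\leq2^j(\log n)\,\E_x\|\Lambda_j\|_2^2\ \text{ for all }j\geq1,\qquad
\E_y\big[\mu(x,y)(w-\widetilde w)^2\big]\leq k^{-k/2}.
\]
By Markov's inequality, \eqref{eq:approx} and $\E_x\mu(x,y)=1$, its measure is $1-o(1)$. Fix $x\in\mathcal G$ and a polynomial $p$ with $\deg p\leq k$ and $\|p\|_1=1$. We show that the left side of \eqref{eq:dual} is $o(1)$, uniformly in $x$ and $p$. Lemma \ref{lem:repair} then completes the proof. All expectations below are over $y$.

Lemma \ref{lem:count} and the assumption $\rho^2k\leq c\log^2 n$ give
\begin{equation}
\rho^j\|\Lambda_j\|_2\leq\sqrt{\log n}\left(\frac{Cc\,j\log^2 n}{k\log^2(j+1)}\right)^{j/2}.
\label{eq:weights}
\end{equation}
Let $K=(2\kappa+1)k$ and $\Lambda=\sum_{j=1}^K\rho^j\Lambda_j$. For $j\leq K$ we have $j/\log^2(j+1)\leq Ck/\log^2 n$. So for small $c$ the fraction in \eqref{eq:weights} is at most $1/2$, and $\|\Lambda\|_2^2\leq\log n$. Hypercontractivity then bounds both $\|p\|_4$ and $\|1+\Lambda\|_4$ by $C^k$. As $\deg p^2\leq K$, it follows that $\E[\mu p^2]=\E[(1+\Lambda)p^2]\leq C^k$.

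The polynomial $\widetilde wp$ has degree at most $K$, so it is orthogonal to $\mu-1-\Lambda$. Consequently
\begin{align*}
\big|\E[w(\mu-1)p]-\E[w\Lambda p]\big|
&=\big|\E[(w-\widetilde w)(\mu-1-\Lambda)p]\big|\\
&\leq k^{-k/4}\,\E[\mu p^2]^{1/2}+k^{-k/3}\,\|1+\Lambda\|_4\|p\|_4=o(1).
\end{align*}
It remains to bound $\sum_{j=1}^K\rho^j|\E[\Lambda_jwp]|$. We split the sum at $J=k^{\theta/4}\leq k^{1/5}$.

For $J<j\leq K$, apply \eqref{eq:level} with $F=wp$, and then \eqref{eq:weights}. Since $\log J\geq(\alpha\theta/4)\log n$, a small enough $c$ gives
\[
\rho^j|\E[\Lambda_jwp]|\leq\sqrt{\log n}\left(\frac{Cc\log^2 n}{\log^2J}\right)^{j/2}\leq2^{-j}\sqrt{\log n}.
\]
These terms sum to $o(1)$.

For $j\leq J$, divide $\Omega$ into three sets: the set where $|Dy|_\infty>T$, the exceptional set of Lemma \ref{lem:tail} for $f=\Lambda_j$, and the remainder. Everywhere on $\Omega$ we have $\rho^j|\Lambda_j|\leq M^{J/2}\sqrt{\log n}$. On the first set we use \eqref{eq:cut}. On the second, the integral of $|p|$ is at most $e^{-2k}\|p\|_2\leq e^{-k}$. Summed over $j\leq J$, these two sets contribute at most
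\[
JM^{J/2}\sqrt{\log n}\,\big(e^{-k^{1/4}}+e^{-k}\big)=o(1).
\]
On the remainder, Lemma \ref{lem:tail}, \eqref{eq:weights} and $j^2\leq k^{\theta/2}$ give
\[
\rho^j|\Lambda_j|\leq\sqrt{\log n}\,\big(Cj^2k^{-\theta}\log^2 n\big)^{j/2}\leq k^{-\theta j/5}\sqrt{\log n}.
\]
Since $\|wp\|_1\leq1$, these contributions also sum to $o(1)$. \qed

\subsection{Proof of Theorem \ref{th:ach}}

By relabeling, assume that $\pi$ is the identity. Let $m=\lceil C_1\log n/\chi\rceil$, where $C_1=C_1(l,\beta)$ is chosen below. If $C_0$ is large enough, \eqref{eq:compare} and \eqref{eq:ach} imply that $4\leq m\leq n$ and $k\geq44m\log n$.

Fix $S\subseteq[n]$ with $|S|=m$ and an injection $\sigma:S\to[n]$ that moves $t\geq1$ vertices. Put
\[
\Delta(S,\sigma)=\sum_{e\subseteq S}\big[\phi(X_e,Y_e)-\phi(X_e,Y_{\sigma(e)})\big].
\]
Let $h$ be the number of pairs $e\subseteq S$ with $\sigma(e)\neq e$. At least $t(m-1)/2$ pairs contain a moved vertex. Such a pair is fixed only if its endpoints are exchanged, which happens for at most $t/2$ pairs. Thus $h\geq tm/4$, and $\E\Delta=h\chi$.

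Let $r=2\lceil10t\log n\rceil$, so that $2r\leq k$. Each term in the expansion of $(\Delta-h\chi)^r$ involves at most $2r$ edge pairs. This moment is therefore the same as under full independence. The variable $\Delta$ depends on at most $2h$ edge pairs, and changing one of them changes it by at most $6\tau$. The bounded differences inequality \cite{BLM} gives $\|\Delta-h\chi\|_r\leq C\tau\sqrt{rh}$. By Markov's inequality and \eqref{eq:compare},
\[
\Pr\big(\Delta<tm\chi/8\big)\leq\left(\frac{C\tau^2r}{h\chi^2}\right)^{r/2}
\leq\left(\frac{C\log n}{m\chi}\right)^{r/2}\leq e^{-r/2}\leq n^{-10t},
\]
provided that $C_1$ is large.

Call $S$ \emph{bad} if $\Delta(S,\sigma)<tm\chi/8$ for some $t\geq1$ and some injection $\sigma$ that moves $t$ vertices. There are at most $n^{2t}$ such injections for each $t$, so $\Pr(S\text{ is bad})\leq2n^{-8}$. With probability at least $1-2n^{-2}$, at most a fraction $n^{-6}$ of the $m$-sets are bad.

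On this event, consider any $\sigma\in S_n$ that moves $t\geq1$ vertices. A uniform $m$-set contains $tm/n$ of them on average, and $|\Delta|\leq Cm^2$ always. Averaging $\Delta(S,\sigma|_S)$ over $S$ gives
\[
\frac{m(m-1)}{n(n-1)}\big(W(\mathrm{id})-W(\sigma)\big)\geq\frac{tm^2\chi}{8n}-Cm^2n^{-6}\geq\frac{tm^2\chi}{16n},
\]
where we used $1/n\leq\chi\leq C$. Hence
\begin{equation}
W(\mathrm{id})-W(\sigma)\geq tn\chi/16,
\label{eq:gap}
\end{equation}
which proves the first claim.

Pairwise independence and Chebyshev's inequality show that $\mathrm{id}\in\widehat\Sigma_\epsilon$ with probability at least $1-1/(N\epsilon^2)$. The scores of two elements of $\widehat\Sigma_\epsilon$ differ by at most $2\epsilon Nl^2\tau$. By \eqref{eq:gap} and \eqref{eq:compare}, every element then moves at most $16\epsilon nl^2\tau/\chi\leq C\epsilon n/\sqrt I$ vertices. \qed

\subsection{Proof of Theorem \ref{th:conv}}

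Suppose first that $I\leq2c_0\log n/n$. Take the fully independent law, for which the converse is standard (compare \cite{SGE2,WXY}). The law of $(\pi,X,Y')$ has divergence $NI$ from the product of its three marginals. Under this product, $\ov(\hat\pi,\pi)$ is distributed as the number $F$ of fixed points of a uniform permutation, and $\E n^F=\sum_{i=0}^n(n-1)^i/i!\leq e^n$. The Donsker--Varadhan inequality gives
\[
(\log n)\,\E\,\ov(\hat\pi,\pi)\leq NI+n .
\]
Thus $\acc(Q)\leq c_0+1/\log n\leq\eta$ if $c_0\leq\eta/2$.

In the remaining case $I>0$, and either $kI\leq2c_0$, or $k\geq n^\alpha$ and $kI\leq2c_0\log^2 n$. Set
\[
L=\lceil3/\eta\rceil,\qquad \delta=\frac{\eta}{3L},\qquad d=l,\qquad \rho=L^2l^2\tau,
\]
and identify $[d]$ with $\mathcal X$. If $c_0$ is small, \eqref{eq:compare} shows that $\rho\leq1$ and that Theorem \ref{th:hide} applies with $lk$ in place of $k$. Let $\nu$ be the resulting density.

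\medskip
\noindent\textit{Construction.}
Draw independent layers $(x^{(u)},y^{(u)})\in\Omega\times\Omega$ for $u\in[L]$. Layer $1$ has density $\prod_i(1+\rho x_iy_i)$, and every other layer has density $\nu$. Given the layers, draw all the marks $X_e$ and $Y_e$ independently, with probabilities
\begin{align}
\Pr(X_e=\xi\,|\,\text{layers})&=P_X(\xi)\Big[1+\frac1{Ll}\sum_{u,s}x^{(u)}_{e,s}\big(\mathbf 1_{\xi=s}-P_X(s)\big)\Big],\label{eq:X}\\
\Pr(Y_e=\zeta\,|\,\text{layers})&=P_Y(\zeta)\Big[1+\frac1{Ll}\sum_{u,s}y^{(u)}_{e,s}\,\frac{\phi(s,\zeta)}{\tau}\Big].\label{eq:Y}
\end{align}
Each summand lies in $[-1,1]$ and has mean zero under $P_X$ or $P_Y$ respectively, so these are probability distributions. Let $Q$ be the law of $(X,Y)$.

\medskip
\noindent\textit{The law $Q$ is $k$-memoryless.}
The signs $x^{(u)}_{e,s}$ are jointly uniform, so the $X_e$ are i.i.d.\ with law $P_X$. The same argument applies to $Y$. This is condition i).

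Fix a set $\mathcal F$ of $k$ edges. Each $\nu(x,\cdot)$ is $lk$-wise uniform. Hence the joint law of all the $x$-signs and the $y$-signs on $\mathcal F$ does not change if $\nu$ is replaced by the uniform density. After this replacement, the pairs $(X_e,Y_e)$ are i.i.d.\ with law
\[
P_X(\xi)P_Y(\zeta)\Big[1+\frac{\rho}{L^2l^2\tau}\sum_s\big(\mathbf 1_{\xi=s}-P_X(s)\big)\phi(s,\zeta)\Big]
=P_X(\xi)P_Y(\zeta)\big[1+\phi(\xi,\zeta)\big]=P(\xi,\zeta).
\]
So $(X,(Y_e)_{e\in\mathcal F})$ has the same law under $Q$ as in the fully independent model. This gives conditions ii) and iii).

\medskip
\noindent\textit{The accuracy is small.}
Let $Q^*$ be the law obtained by using $\mu$ in place of $\nu$. Then $d_{\rm TV}(Q,Q^*)\leq L\delta$, and so $\acc(Q)\leq\acc(Q^*)+\eta/3$.

Under $Q^*$, each layer $u\geq2$ has its own independent uniform permutation $\sigma_u$. Put $\sigma_1=\mathrm{id}$. Once the second graph has been relabeled by $\pi$, layer $u$ is aligned by $\pi_u=\pi\circ\sigma_u^{-1}$. The permutations $\pi_1=\pi,\pi_2,\ldots,\pi_L$ are independent and uniform. All layers have the same correlation $\rho$, and \eqref{eq:X} and \eqref{eq:Y} treat them symmetrically. The conditional law of $(X,Y')$ is therefore a symmetric function of $(\pi_1,\ldots,\pi_L)$. It follows that $\E\,\ov(\hat\pi,\pi_u)$ does not depend on $u$, for any estimator $\hat\pi$.

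Applying the inequality $i\leq1+\binom i2$ at each vertex gives
\[
\sum_{u=1}^L\ov(\hat\pi,\pi_u)\leq n+\sum_{u<u'}\ov(\pi_u,\pi_{u'}).
\]
The right side has mean $n+\binom L2$. Thus $\acc(Q^*)\leq1/L+L/n$, and $\acc(Q)\leq\eta$ for large $n$. \qed

\end{document}
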